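# Limits of the Wasserstein-1 Euler Scheme Are Gradient Flows for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik and Huang describe the training of Wasserstein generative adversarial networks (WGANs) as a forward Euler scheme for a distribution-dependent ordinary differential equation (ODE). They prove that the scheme has subsequential limits if all its iterates have densities, and ask whether the limits solve the ODE and reach the data. We identify every limit, for arbitrary initial and data distributions with finite first moments and arbitrary choices of Kantorovich potentials. Each limit solves the ODE, with the gradient read tangentially on the data and as a supergradient elsewhere, and satisfies the exact energy identity of a gradient flow. When the data have a density, nothing need be assumed about the iterates. If, in addition, each step moves only a random fraction $p<1$ of the particles, the flow selects the potential of least Dirichlet energy and converges to the data, and the iterates remain near the data for all later times. An explicit two-cycle shows that the full update can stall on singular data with arbitrarily small steps.

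## 1. Introduction

Huang and Malik (2024) showed that the gradient flow of the Wasserstein-2 loss is realized by a distribution-dependent ODE, which a forward Euler scheme recovers. Malik and Huang (2024) proposed the analogous ODE for the Wasserstein-1 loss and related its Euler scheme to WGAN (Arjovsky et al., 2017). Their Theorem 4.1 says that, if all iterates are absolutely continuous, the scheme converges along a subsequence to some continuous curve of measures. As they observe, this remains true when the Kantorovich potentials are replaced by arbitrary 1-Lipschitz functions. The theorem therefore does not connect the limit to the data.

This paper takes up the question they leave open: what is the limit, and what does it do to the loss?

The main obstacle is overshooting. A particle moves by the full step length however close it is to its target. Once particles arrive, a step can raise the loss by an amount comparable to the step size, and the next potential may be entirely different. The gradients of the potentials converge at best weakly, and are integrated against measures that also converge only weakly. Moreover, the data may lie on a set where the potentials have no gradient.

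Our starting point is that the gradient of a potential is constant along each transport ray. It can thus be evaluated at the target of a particle, whose law is the *fixed* data distribution. Our first main result, Theorem 4.1, shows that every limit solves the ODE in a relaxed sense, which is the classical sense whenever the limit has a density. It also shows that the loss decreases at exactly the mean squared speed. No regularity of the data is required.

Our second main result, Theorem 4.2, concerns long times and data with a density. For the original scheme, a limit converges to the data unless it puts mass on hypersurfaces. If each particle is updated with any fixed probability $p<1$, an idealization of minibatch training, this exception disappears and the conclusion holds for the iterates, uniformly in time. Proposition 5.1 shows that convergence to the data fails in the full generality of Theorem 4.1.

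The closest earlier results on this update are those of Milne et al. (2021, 2022). They prove that a step lowers the loss when no particle overshoots, or when less than half of the mass does. We place no restriction on overshooting. The plan of our first proof, averaging over occupation measures and then applying a chain rule, comes from the finite-dimensional theory of subgradient methods (Davis et al., 2020; Bolte et al., 2020). To carry it out for measures, we use the differentiability theory of Alberti and Marchese (2016). Our second proof borrows the multiscale affine approximation of Dorronsoro (1985) and the entropic Kneser–Poulsen principle of Aishwarya and Li (2024). We prove the versions of these two ideas that we need.

Section 2 collects preliminaries and Section 3 defines solutions of the ODE. Section 4 states the main results, and Section 5 gives the two-cycle. Sections 6 and 7 discuss limitations and conclude. The main proofs are in Appendix A.

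## 2. Mathematical Preliminaries

Let $\mathcal L^d$ be Lebesgue measure, and let $\mathcal P_1$ be the set of probability measures on $\mathbb R^d$ with finite first moment, equipped with the distance $W_1$. Let $\mathbb L$ be the set of 1-Lipschitz functions vanishing at the origin. It is convex and compact under locally uniform convergence. We ignore additive constants when specifying its elements.

Fix the data distribution $\nu\in\mathcal P_1$. The loss is
$$J(\mu):=W_1(\mu,\nu)=\max_{\psi\in\mathbb L}\int\psi\,d(\mu-\nu).$$
The maximizers are the *Kantorovich potentials*. They form a compact convex set $\mathcal K(\mu)$.

If $\varphi\in\mathcal K(\mu)$, every optimal plan from $\mu$ to $\nu$ is concentrated on pairs with $\varphi(x)-\varphi(z)=|x-z|$. When $s:=|x-z|>0$, we call $[x,z]$ a *ray* of $\varphi$ from $x$. With $e:=(x-z)/s$, the Lipschitz bound gives, for all $h\in\mathbb R^d$,
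$$\varphi(x+h)\le\varphi(x)+e\cdot h+\frac{|h|^2}{2s},\qquad \varphi(z+h)\ge\varphi(z)+e\cdot h-\frac{|h|^2}{2s}.\tag{2.1}$$
Thus $e$ belongs to the Fréchet superdifferential $\partial^+\varphi(x)$ and to the subdifferential $\partial^-\varphi(z)$. Also, $\nabla\varphi=e$ in the interior of the ray.

We use the following form of Rademacher's theorem for general measures.

**Proposition 2.1.** *There is a Borel family of linear subspaces $V(x)\subseteq\mathbb R^d$, the decomposability bundle of $\nu$, with these properties.*

*(a) Every Lipschitz $\psi$ is differentiable along $V(x)$ at $\nu$-a.e. $x$. Its gradient along $V(x)$ is denoted by $\nabla_\nu\psi(x)\in V(x)$.*

*(b) There is a Lipschitz function $f_0$ which, at $\nu$-a.e. $x$, has no derivative in any direction outside $V(x)$.*

*(c) If $\psi_j\to\psi$ in $\mathbb L$, then $\nabla_\nu\psi_j\to\nabla_\nu\psi$ weakly-$\ast$ in $L^\infty(\nu)$.*

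Parts (a) and (b) are Theorem 1.1 of Alberti and Marchese (2016); see also Arroyo-Rabasa et al. (2026). Part (c) is the continuity of tangential directional derivatives in Alberti et al. (2025).

By (b) and Rademacher's theorem, $V=\mathbb R^d$ almost everywhere for the absolutely continuous part of $\nu$. In particular, the proposition is classical if $\nu\ll\mathcal L^d$. For a density on a submanifold, $V$ is the tangent space, and at an atom $V=\{0\}$.

## 3. Problem Formulation

The ODE of Malik and Huang (2024) is
$$dY_t=-\nabla\varphi_t(Y_t)\,dt,\qquad \varphi_t\in\mathcal K(\mu_t),\qquad \mu_t=\operatorname{Law}(Y_t).\tag{3.1}$$
Its right side needs interpretation when $\mu_t$ is singular. For instance, if $\nu=\delta_0$, particles reach the origin in finite time, and the potential $|x|$ has no gradient there. Write $\mu=\mu^a+\mu^s$ for the Lebesgue decomposition of $\mu$ **with respect to $\nu$**.

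**Definition 3.1.** A *relaxed solution* of (3.1) consists of a process $Y$ with Lipschitz paths and laws $\mu_t$, a Borel field $v$ with $|v|\le1$, and a measurable map $t\mapsto\varphi_t\in\mathbb L$. For a.e. $t$, we require that $\dot Y_t=v_t(Y_t)$ a.s., that $\varphi_t\in\mathcal K(\mu_t)$, and that
$$v_t=-\nabla_\nu\varphi_t\quad\mu_t^a\text{-a.e.},\qquad -v_t\in\partial^+\varphi_t\quad\mu_t^s\text{-a.e.}\tag{3.2}$$

**Remark 3.1.** If $\mu_t\ll\mathcal L^d$, then $V=\mathbb R^d$ holds $\mu_t^a$-a.e. and $\varphi_t$ is differentiable $\mu_t$-a.e. At such times (3.2) says exactly that $v_t=-\nabla\varphi_t$, so (3.1) holds as written.

## 4. A Discretization of ODE (3.1)

Fix $p\in(0,1]$ and a step size $\epsilon\in(0,1]$. Given $Y_n$ with law $\mu_n$, choose any $\varphi_n\in\mathcal K(\mu_n)$ and any optimal plan from $\mu_n$ to $\nu$. Draw a target $Z_n$ from this plan conditionally on $Y_n$, and set
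$$G_n:=\nabla\varphi_n\Big(\frac{Y_n+Z_n}{2}\Big),\qquad Y_{n+1}:=Y_n-\epsilon\chi_nG_n.\tag{4.1}$$
Here $\chi_n$ is a Bernoulli($p$) variable, independent of everything drawn before it. We call the resulting sequence a *run* if every $G_n$ exists a.s. By (2.1), existence is in question only on the event $\{Y_n=Z_n\}$. Two cases deserve mention.

- If all $\mu_n\ll\mathcal L^d$, then $G_n=\nabla\varphi_n(Y_n)$. For $p=1$, this is exactly the scheme and the hypothesis of Malik and Huang (2024).
- If $\nu\ll\mathcal L^d$, then $G_n=\nabla\varphi_n(Z_n)$. Every initial law and every sequence of choices then gives a run.

One step takes time $\tau:=p\epsilon$, and we put $\mu_\epsilon(t):=\mu_{\lfloor t/\tau\rfloor}$. The following theorem is proved in Appendices A.1–A.3.

**Theorem 4.1.** *Let $\nu\in\mathcal P_1$ and $p\in(0,1]$ be arbitrary. Consider runs with step sizes $\epsilon_k\to0$ whose initial laws converge in $W_1$.*

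*(i) The iterates of all these runs lie in one compact subset of $\mathcal P_1$. A subsequence of $\mu_{\epsilon_k}$ converges in $W_1$, locally uniformly on $[0,\infty)$.*

*(ii) Every such limit $(\mu^*_t)$ is the flow of laws of a relaxed solution $(Y^*,v,\varphi^*)$ of (3.1).*

*(iii) For all $0\le s\le t$,*
$$W_1(\mu^*_t,\nu)+\int_s^t\!\!\int|v_u|^2\,d\mu^*_u\,du=W_1(\mu^*_s,\nu).\tag{4.2}$$

In particular, the loss never increases along a limit, even if almost all particles overshoot at every step.

**Remark 4.1.** Singular laws cannot be avoided. Suppose that $\nu$ gives mass $m>0$ to a Lebesgue null set. Whenever $\mu_t^*\ll\mathcal L^d$, an optimal plan moves mass at least $m$, and $|v_t|=1$ on that mass. By (4.2), the set of such times has measure at most $J(\mu_0^*)/m$.

Potentials are not unique, so one may ask which one the flow uses. For $\nu\ll\mathcal L^d$, define
$$\mathcal I(\mu):=\min_{\psi\in\mathcal K(\mu)}\int|\nabla\psi|^2\,d\nu.\tag{4.3}$$
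The next theorem is proved in Appendices A.4–A.6.

**Theorem 4.2.** *Let $\nu\in\mathcal P_1$ with $\nu\ll\mathcal L^d$.*

*(i) Let $\mu^*$ be a limit as in Theorem 4.1. Suppose either that $p<1$, or that $\mu^*_t$ vanishes on all Lipschitz hypersurfaces for a.e. $t$. Then, for a.e. $t$, the potential $\varphi_t^*$ attains the minimum in (4.3) and*
$$\frac{d}{dt}W_1(\mu^*_t,\nu)=-\mathcal I(\mu^*_t).$$
*At $\mu_t^*$-a.e. $x$, the velocity $v_t(x)$ is either $-\nabla\varphi^*_t(x)$ or the unit vector pointing along a ray from $x$. Moreover, $W_1(\mu^*_t,\nu)\to0$ as $t\to\infty$.*

*(ii) Let $p<1$. For every compact $\mathcal C_0\subset\mathcal P_1$ and $\alpha>0$, there are $\epsilon_0>0$ and $T<\infty$ such that every run with $\mu_0\in\mathcal C_0$ and $\epsilon\le\epsilon_0$ satisfies*
$$\sup_{t\ge T}W_1(\mu_\epsilon(t),\nu)\le\alpha.$$

*(iii) Let $p<1$ and $\mu_0\in\mathcal P_1$. If the step size in (4.1) is lowered to zero, each value being kept for at least one unit of time, then $W_1(\mu_n,\nu)\to0$.*

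The density of $\nu$ may be unbounded and discontinuous, and its support may be unbounded or disconnected. The initial law may be a point mass.

### 4.1 A Comparison: Full and Partial Updates

Condition (3.2) allows mass to rest at a ridge of the potential, where zero can be a supergradient. In the scheme, this corresponds to a thin sheet of particles being sent back and forth. The hypersurface condition in Theorem 4.2(i) excludes such sheets by assumption.

For $p<1$, the scheme excludes them itself. Some particles stay behind at each step, so concentrated mass spreads along its direction of motion. An entropy count then shows that, at most steps, the potential is almost affine near a typical particle on a scale much larger than $\epsilon$. No spatial noise is added, and $p$ may be arbitrarily close to 1.

## 5. A Two-Cycle

The full update can trap mass that has a clear direction of descent. The data distribution below does not depend on the step size.

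**Proposition 5.1.** *Let $d=2$ and $p=1$. Let $\mathsf u$ be the uniform law on the unit circle, and let $\nu=\frac{80}{81}\mathsf u+\frac1{81}\delta_0$. For $\epsilon=\pi/(20m)$ with $m\in\mathbb N$ large, there is a run whose potentials $\varphi_n$ are differentiable $\mu_n$-a.e. and for which*
$$\mu_{n+2}=\mu_n,\qquad W_1(\mu_n,\nu)=\frac{1+\epsilon}{81}\qquad\text{for all }n.$$
*As $m\to\infty$, these runs converge to the constant curve $\mathsf u\ne\nu$.*

*Proof.* Put $\ell=20\epsilon$ and $w=\epsilon/4$. For a point $x$ with polar angle $\vartheta$, let $s=1-|x|$ and $\alpha=\operatorname{dist}(\vartheta,2\ell\mathbb Z)\in[0,\ell]$. Let $\mu_0$ consist of three parts, each uniform in angle:

1. mass $79/81$ on $\{s=0,\ \alpha<\ell-w\}$, where it agrees with $\nu$;
2. mass $1/81$ on $\{s=2\epsilon,\ \alpha>\ell-w\}$;
3. mass $1/81$ on $\{s=\epsilon,\ \alpha<w\}$.

Leave part 1 in place, send part 2 radially to the circle, and send part 3 to the origin. This plan has second marginal $\nu$ and cost $(1+\epsilon)/81$.

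Let $a=(\sin w)/\epsilon$ and $c=(1-\cos w)/\epsilon$, so that $a\to1/4$ and $c\to0$. Define
$$\varphi=\min\big\{-s,\ \max\{-a\min(\alpha,\ell-w)-cs,\ \ s-a(\ell-w)\}\big\}.$$
For large $m$, we have $\varphi=-s$ on $\{|x|\le1/2\}$. Elsewhere, each of the three functions has gradient of norm at most 1. Hence $\varphi$ is 1-Lipschitz.

Since $a(\ell-w)>4\epsilon$, we have $\varphi=s-a(\ell-w)$ near part 2 and along its transport segments. Since $aw<(1-c)\epsilon$, we have $\varphi=-s$ near part 3 and along its segments. So both the plan and $\varphi$ are optimal.

Near almost every point of part 1, $\varphi=-a\alpha-cs$. By the choice of $a$ and $c$, the Euler step keeps such a point on the circle and increases $\alpha$ by $w$. Part 2 moves to $s=\epsilon$, and part 3 moves to $s=2\epsilon$. Thus $\mu_1$ is the rotation of $\mu_0$ by the angle $\ell$, which exchanges $\alpha$ and $\ell-\alpha$. Rotating $\varphi$ in the same way gives $\mu_2=\mu_0$. Both laws tend to $\mathsf u$ as $m\to\infty$. ∎

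## 6. Limitations

We do not prove that solutions are unique, so the subsequence in Theorem 4.1 remains. The theorem concerns laws and does not assert that the Euler paths converge to $Y^*$. We assume exact potentials and obtain no rate in $\epsilon$.

The long-time question of Malik and Huang is only partly settled. For $p=1$ and data with a density, we do not know whether the hypersurface condition can be removed. Proposition 5.1 uses singular initial laws that depend on $\epsilon$, so it does not decide the question for a fixed initial density. Convergence to singular data with $p<1$ is also left open.

## 7. Conclusion

Every small-step limit of the Euler scheme behind WGAN solves its ODE in the sense of Definition 3.1 and satisfies an exact energy identity, whatever the data and the choice of potentials. For data with a density, updating a random fraction of the particles gives convergence to the data from every initial law, uniformly in time.

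## A. Theoretical Results

### A.1 Compactness for All Times

**Lemma A.1.** *For every compact $\mathcal C_0\subset\mathcal P_1$, the iterates of all runs starting in $\mathcal C_0$ lie in a compact set $\mathcal C\subset\mathcal P_1$. The step size may vary within $(0,1]$ from step to step.*

*Proof.* Suppose that $|Y_n|\ge2$ and $|Z_n|\le|Y_n|/2$. Then $G_n$ is a unit vector at an angle of at most $\pi/6$ to $Y_n$, so
$$|Y_n-\epsilon G_n|\le|Y_n|-\tfrac{\sqrt3}{2}\epsilon+\tfrac14\epsilon^2\le|Y_n|-\tfrac\epsilon2.$$
Consequently, for $R\ge3$ and in all cases,
$$(|Y_n-\epsilon G_n|-R)_+\le(|Y_n|-R-\tfrac\epsilon2)_++\tfrac{3\epsilon}2\mathbf 1_{\{2|Z_n|>R-1\}}.$$
Thus $T_n(R):=\mathbb E(|Y_n|-R)_+$ satisfies
$$T_{n+1}(R)\le(1-p)T_n(R)+p\big[T_n(R+\tfrac\epsilon2)+\tfrac{3\epsilon}2\nu(2|z|>R-1)\big].$$
Let $U(R):=T_0(R)+3\int(2|z|+2-R)_+\,d\nu$. Then
$$U(R)-U(R+\tfrac\epsilon2)\ge\tfrac{3\epsilon}2\nu(2|z|>R-1),$$
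and induction gives $T_n\le U$ on $[3,\infty)$. As $R\to\infty$, $U(R)\to0$ uniformly over $\mu_0\in\mathcal C_0$. The iterates therefore have uniformly integrable first moments, which gives relative compactness (Ambrosio et al., 2008, Proposition 7.1.5). ∎

Since $W_1(\mu_\epsilon(s),\mu_\epsilon(t))\le|t-s|+\tau$, the Arzelà–Ascoli argument of Malik and Huang (2024) now gives Theorem 4.1(i). Every limit is 1-Lipschitz in time.

### A.2 Proof of Theorem 4.1(ii)

In A.2 and A.3, we drop the stars from objects indexed by continuous time.

**Step 1: averaging.** For the $k$th run, let $\theta_t^k$ be the law of $(\varphi_n,Y_n,Z_n,G_n)$ with $n=\lfloor t/\tau_k\rfloor$. The measures $e^{-t}dt\,\theta^k_t$ are tight. Along a further subsequence, they converge weakly to some $e^{-t}dt\,\theta_t$. Denote the coordinates by $(\Phi,X,Z,G)$ and expectation under $\theta_t$ by $\mathbb E_t$. We pass to limits after integrating over time intervals, so the resulting statements hold for a.e. $t$.

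Under $\theta_t$, we have $X\sim\mu_t$ and $Z\sim\nu$. The closed condition $X-Z=|X-Z|G$ holds a.s. Lower semicontinuity gives $\mathbb E_t|X-Z|\le J(\mu_t)$, so $(X,Z)$ is an optimal coupling.

The nonnegative continuous function $(t,\psi)\mapsto J(\mu_t)-\int\psi\,d(\mu_t-\nu)$ is at most $2W_1(\mu_n,\mu_t)$ at $\psi=\varphi_n$. Hence $\Phi\in\mathcal K(\mu_t)$ a.s. Define
$$\varphi_t:=\mathbb E_t\Phi\in\mathcal K(\mu_t),\qquad v_t(x):=-\mathbb E_t[G\mid X=x],$$
with $v$ jointly Borel. By (2.1), each $\psi\in\mathcal K(\mu_t)$ satisfies
$$G\in\partial^+\psi(X)\cap\partial^-\psi(Z)\quad\text{a.s. on }\{X\ne Z\}.\tag{A.1}$$

For $f\in C_c^\infty(\mathbb R^d)$, Taylor's formula gives
$$\int f\,d(\mu_{n+1}-\mu_n)=-\tau\,\mathbb E[\nabla f(Y_n)\cdot G_n]+O(\tau\epsilon).$$
Summing and passing to the limit yields $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$. Since $v$ is bounded, the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) provides a process with laws $\mu_t$ whose paths solve $\dot Y_t=v_t(Y_t)$.

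**Step 2: the velocity is tangent to the data.** For a.e. $t$, both $Y$ and $f_0(Y)$ are a.s. differentiable at $t$. Since $f_0$ is Lipschitz, it then has a derivative at $Y_t$ in the direction $\dot Y_t$. Let $N_0$ be the exceptional $\nu$-null set in Proposition 2.1(b). It follows that
$$v_t(x)\in V(x)\quad\text{for }\mu_t\text{-a.e. }x\notin N_0,\text{ and hence }\mu_t^a\text{-a.e.}\tag{A.2}$$

**Step 3: the tangential component.** Let $P(z)$ be the orthogonal projection onto $V(z)$. In every run, $G_n\in\partial^-\varphi_n(Z_n)$ and $Z_n\sim\nu$. Hence $P(Z_n)G_n=\nabla_\nu\varphi_n(Z_n)$ a.s. For a bounded Borel field $b$, this gives
$$\mathbb E[G_n\cdot(Pb)(Z_n)]=\int b\cdot\nabla_\nu\varphi_n\,d\nu.$$
The left side passes to the limit, because $Pb$ can be approximated in $L^1(\nu)$ by bounded continuous fields. The right side is a continuous affine function of $\varphi_n$, by Proposition 2.1(c). It therefore passes to the limit too, and commutes with the average defining $\varphi_t$.

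Using a countable family of fields dense in $L^1(\nu)$, we obtain, for a.e. $t$ and all bounded Borel $b$,
$$\mathbb E_t\big[b(Z)\cdot(P(Z)G-\nabla_\nu\varphi_t(Z))\big]=0.$$
By (A.1), the integrand vanishes a.s. on $\{X\ne Z\}$. Thus
$$\mathbb E_t\big[b(X)\cdot(P(X)G-\nabla_\nu\varphi_t(X));\,X=Z\big]=0.\tag{A.3}$$

Choose a Borel set $A_t$ with $\nu(A_t)=1$ and $\mu_t^a=\mu_t|_{A_t}$. On $\{X\in A_t,\ X\ne Z\}$, (A.1) and Proposition 2.1(a) give $P(X)G=\nabla_\nu\varphi_t(X)$ a.s. Together with (A.3), this shows that $Pv_t=-\nabla_\nu\varphi_t$ holds $\mu_t^a$-a.e. By (A.2), the first condition in (3.2) follows.

On $\{X\notin A_t\}$, we have $X\ne Z$ a.s. So $G$ lies in the closed convex set $\partial^+\varphi_t(X)$, and so does its conditional mean. This is the second condition. ∎

### A.3 A Chain Rule and the Proof of Theorem 4.1(iii)

The exceptional set of times in the next lemma does not depend on the functions involved. This will allow us to use time-dependent potentials.

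**Lemma A.2.** *For a.e. $t$, the following holds. Whenever $\psi_j\to\psi$ in $\mathbb L$ and $0\ne h_j\to0$,*
$$\frac{\psi_j(x+h_jv_t(x))-\psi_j(x)}{h_j}\longrightarrow v_t(x)\cdot\nabla_\nu\psi(x)\quad\text{weakly-}\ast\text{ in }L^\infty(\mu_t^a).$$

*Proof.* Define
$$R_j(x,w):=\frac{\psi_j(x+h_jw)-\psi_j(x)}{h_j}-w\cdot\nabla_\nu\psi(x).$$
This function is 2-Lipschitz in $w$.

Let $U$ be a ball with rational center $q$ and rational radius $\delta$. Let $m_U$ be the restriction of $e^{-t}dt\otimes\mathbb P$ to $\{v_t(Y_t)\in U\}$, and let $\lambda_U$ be its image under $Y$. Choose a Borel set $C_U$ on which $\lambda_U$ and $\nu$ are equivalent and off which they are mutually singular. These objects do not depend on $\psi_j$ or $h_j$.

Along each path, extended constantly to negative times, the quotients
$$\frac{\psi_j(Y_{t+h_j})-\psi_j(Y_t)}{h_j}$$
are bounded by 1 and converge to $\frac d{dt}\psi(Y_t)$ as distributions. Hence they converge weakly-$\ast$ in $L^\infty(0,\infty)$. Replacing $Y_{t+h_j}$ by $Y_t+h_j\dot Y_t$ produces a bounded error that tends to zero a.e. By (A.2) and Proposition 2.1(a),
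$$\tfrac d{dt}\psi(Y_t)=\dot Y_t\cdot\nabla_\nu\psi(Y_t)\quad m_U\text{-a.e. on }\{Y_t\in C_U\}.$$

Let $g\in L^1(\nu)$ vanish off $C_U$, and write $g\nu=\tilde g\lambda_U$. The preceding facts and dominated convergence give $\int\tilde g(Y_t)R_j(Y_t,\dot Y_t)\,dm_U\to0$. Replacing $\dot Y_t$ by $q$, we get
$$\limsup_j\Big|\int g(x)R_j(x,q)\,d\nu\Big|\le2\delta\|g\|_{L^1(\nu)}.\tag{A.4}$$

The complement of $C_U$ is the union of a $\lambda_U$-null set and a $\nu$-null set. Hence, for a.e. $t$, we have $\mu_t^a(\{v_t\in U\}\setminus C_U)=0$ for all rational balls $U$.

Fix such a $t$, a function $g\in L^1(\mu_t^a)$, and a rational $\delta>0$. Partition $\mathbb R^d$ into finitely many Borel sets, on each of which $v_t$ lies in one rational ball of radius $\delta$. Applying (A.4) to $g\,d\mu_t^a/d\nu$ on each piece gives
$$\limsup_j\Big|\int g(x)R_j(x,v_t(x))\,d\mu_t^a\Big|\le4\delta\|g\|_{L^1(\mu_t^a)}.$$
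Let $\delta\to0$. ∎

**Lemma A.3.** *For every measurable selection $\psi_t\in\mathcal K(\mu_t)$ and a.e. $t$,*
$$\frac d{dt}J(\mu_t)=\mathbb E_t[v_t(X)\cdot G;\,X\ne Z]+\mathbb E_t[v_t(X)\cdot\nabla_\nu\psi_t(X);\,X=Z].\tag{A.5}$$

*Proof.* For a.e. $t$, Lemma A.2 applies, the Lipschitz function $s\mapsto J(\mu_s)$ is differentiable at $t$, and
$$\mathbb E|Y_{t+h}-Y_t-hv_t(Y_t)|=o(|h|).$$
By Lusin's theorem and the Lebesgue density theorem, for a.e. $t$ there are also sequences $h_j\to0$, one of each sign, with $\psi_{t+h_j}\in\mathcal K(\mu_{t+h_j})$ and $\psi_{t+h_j}\to\psi_t$. Along either sequence,
$$J(\mu_{t+h_j})-J(\mu_t)=\mathbb E_t\big[\psi_{t+h_j}(X+h_jv_t(X))-\psi_{t+h_j}(Z)-|X-Z|\big]+o(|h_j|).$$

On $\{X\ne Z\}$, the integrand is at most $|X-Z+h_jv_t(X)|-|X-Z|$. Divided by $h_j$, this bound converges boundedly to $v_t(X)\cdot G$. On $\{X=Z\}$, the law of $X$ is dominated by $\mu_t^a$, so Lemma A.2 applies.

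Writing $L$ for the right side of (A.5), we have shown that
$$J(\mu_{t+h_j})-J(\mu_t)\le h_jL+o(|h_j|).$$
Since both signs of $h_j$ are available, the derivative equals $L$. ∎

Take $\psi_t=\varphi_t$. By (A.2) and (A.3), the right side of (A.5) is
$$\mathbb E_t[v_t(X)\cdot G]=-\int|v_t|^2\,d\mu_t.$$
Integration gives (4.2). ∎

### A.4 A One-Step Inequality

From now on, $\nu=\rho\mathcal L^d$. Write $\|\cdot\|$ for the norm of $L^2(\nu)$, and put $S_n:=|Y_n-Z_n|$.

Fix a smooth radial probability density $\eta$ that is positive exactly on the open unit ball, and let $\zeta=\eta*\eta$. Their rescalings to scale $r$ are $\eta_r$ and $\zeta_r$. Define
$$\beta_{n,r}:=\frac{|\varphi_n-\zeta_r*\varphi_n|}{r},\qquad b_n(r):=\mathbb E\beta_{n,r}(Y_n),\qquad \omega(r):=\sup_{|h|\le2r}\|\rho(\cdot+h)-\rho\|_{L^1}.$$
The function $\beta_{n,r}$ is bounded by 2 and is $(2/r)$-Lipschitz. Also, $\omega(r)\to0$ as $r\to0$.

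Let $\mathcal I_s(\mu)$ be the minimum of $\|\nabla\psi\|^2$ over all $\psi\in\mathbb L$ with $\int\psi\,d(\mu-\nu)\ge J(\mu)-s$. Then $\mathcal I_0=\mathcal I$. By compactness of $\mathbb L$ and weak lower semicontinuity of the norm, $\mathcal I_s(\mu)$ is jointly lower semicontinuous in $(s,\mu)$.

For $\delta\in(0,1]$ and $\lambda:=\delta r$, introduce the regularized loss
$$\Lambda(\mu):=\max_{\psi\in\mathbb L}\Big\{\int\eta_r*\psi\,d(\mu-\nu)-\frac\lambda2\|\nabla\psi\|^2\Big\}.$$
It satisfies $|\Lambda-J|\le3r$, and it is used only in the proof.

**Lemma A.4.** *There is a constant $C$, depending only on $\eta$, such that every run satisfies*
$$\frac{\Lambda(\mu_{n+1})-\Lambda(\mu_n)}\tau\le-\mathcal I_{5r}(\mu_{n+1})+C\Big(\delta+\frac{b_n(r)+\omega(r)+\epsilon/r}{\delta}\Big).$$

*Proof.* Drop the index $n$ from $\varphi,Y,Z,G,S$. Let $\psi$ attain $\Lambda(\mu_{n+1})$, and put $f=\eta_r*\psi$. Then $\|\nabla\psi\|^2\ge\mathcal I_{5r}(\mu_{n+1})$ and $|D^2f|\le C/r$. Using $\psi$ as a competitor in $\Lambda(\mu_n)$ gives
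$$\Lambda(\mu_{n+1})-\Lambda(\mu_n)\le\int f\,d(\mu_{n+1}-\mu_n)\le-\tau\,\mathbb E[\nabla f(Y)\cdot G]+C\tau\epsilon/r.\tag{A.6}$$

First-order optimality of $\psi$, tested against $\eta_r*\varphi$, gives
$$\int(\zeta_r*\varphi-f)\,d(\mu_{n+1}-\nu)\le\lambda\Big(\int\nabla\psi\cdot\nabla(\eta_r*\varphi)\,d\nu-\|\nabla\psi\|^2\Big).\tag{A.7}$$
Moving the convolution from $\varphi$ to $\psi$ changes the integral on the right by at most $\omega(r)$. That integral then becomes $\mathbb E[\nabla f(Z)\cdot G]$, because $G=\nabla\varphi(Z)$.

On the left, replacing $\mu_{n+1}$ by $\mu_n$ costs at most $2\epsilon$. Replacing $\zeta_r*\varphi$ by $\varphi$ then costs at most $rb_n(r)$ under $\mu_n$, and at most $2r\omega(r)$ under $\nu$. The last bound holds because $\zeta_r$ has mean zero and
$$\Big|\int\big(\varphi(x+h)-\varphi(x)-h\cdot\nabla\varphi(x)\big)\,d\nu\Big|\le|h|\,\omega(r)\qquad\text{for }|h|\le2r.$$

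Set $a(s):=1-G\cdot\nabla f(Y-sG)$, a nonnegative $(C/r)$-Lipschitz function. Since $\int(\varphi-f)\,d(\mu_n-\nu)=\mathbb E\int_0^Sa$, inequality (A.7) yields
$$\mathbb E[\nabla f(Z)\cdot G]\ge\|\nabla\psi\|^2+\frac1\lambda\mathbb E\int_0^Sa-\frac{b_n(r)+3\omega(r)+2\epsilon/r}{\delta}.\tag{A.8}$$
Finally,
$$(\nabla f(Z)-\nabla f(Y))\cdot G=a(0)-a(S)\le\frac1\lambda\int_0^Sa+C\delta.\tag{A.9}$$
For $S\le\lambda$, this follows from the Lipschitz bound. For $S>\lambda$, compare $a(0)$ with the mean of $a$ on $[0,\lambda]$. Combining (A.6), (A.8) and (A.9) proves the lemma. ∎

### A.5 Partial Updates Make the Error Small

Fix $T>0$ and consider runs as in Theorem 4.1. For the $k$th run, write $\epsilon=\epsilon_k$, and let $\langle\cdot\rangle$ denote the average over $0\le n\le T/\tau_k$.

**Lemma A.5.** *If $p<1$, then along a subsequence of the runs,*
$$\lim_{K\to\infty}\limsup_{k\to\infty}\frac1{\log K}\int_K^{K^2}\langle b_n(\kappa\epsilon)\rangle\frac{d\kappa}{\kappa}=0.$$

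*Proof.* Tile $\mathbb R^d$ by cubes $Q$ of side $\epsilon$, and set $\hat\rho_n=\mu_n(Q)/\epsilon^d$ on $Q$. Along a subsequence, the averaged laws of $\hat\rho_n(Y_n)$ converge to a law $\pi$ on $[0,\infty]$. Choose $M_k\to\infty$ so slowly that
$$\limsup_k\langle\mathbb P(\hat\rho_n(Y_n)\le M_k)\rangle\le\pi([0,\infty)).$$
Then
$$\limsup_k\langle\mathbb P(M<\hat\rho_n(Y_n)\le M_k)\rangle\le\pi([M,\infty)),$$
which tends to zero as $M\to\infty$. Since $\beta_{n,r}\le2$, it suffices to treat the region $\{\hat\rho_n\le M\}$ for fixed $M$, and the region $D_n:=\{\hat\rho_n>M_k\}$. Throughout, $r=\kappa\epsilon$.

**Step 1: bounded density.** Comparing $\beta_{n,r}$ with its mean on each cube gives, for small $\epsilon$,
$$\mathbb E[\beta_{n,r}(Y_n);\,\hat\rho_n(Y_n)\le M,\ |Y_n|\le R]\le M\int_{|x|\le R+1}\beta_{n,r}\,dx+\frac{2\sqrt d}{\kappa}.\tag{A.10}$$
By Plancherel's theorem,
$$\int_0^\infty\|g-\zeta_r*g\|_{L^2}^2\,\frac{dr}{r^3}=C\|\nabla g\|_{L^2}^2\qquad\text{for }g\in H^1(\mathbb R^d).$$
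Apply this to $\varphi_n$ times a smooth cutoff equal to 1 on $\{|x|\le R+2\}$. By Cauchy–Schwarz, for large $k$ the $\kappa$-average of (A.10) is at most
$$\frac{C_RM}{\sqrt{\log K}}+\frac{2\sqrt d}{K}.$$
This vanishes as $K\to\infty$. By Lemma A.1, the contribution of $\{|Y_n|>R\}$ is uniformly small for large $R$.

**Step 2: dense particles have long rays.** Divide the steps into blocks of a fixed length $N$. Consider one block, renumbered $0,\dots,N-1$. Let $D$ be the closed $N\epsilon$-neighborhood of $\bigcup_{n<N}D_n$. Then $Y_n\in D_n$ implies $Y_0\in D$.

Each $D_n$ consists of at most $1/(M_k\epsilon^d)$ cubes. If $Y_0\in D$ and $S_n\le R\epsilon$, then $Z_n$ is within $(2N+R)\epsilon$ of one of the cubes from this block. It therefore lies in a deterministic set of volume at most $N(4N+2R+1)^d/M_k$.

Put $u_n:=\min(1,\epsilon/S_n)$. Since $Z_n\sim\nu\ll\mathcal L^d$ and $R$ is arbitrary,
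$$\mathbb E[u_n;\,Y_0\in D]\to0\quad\text{as }k\to\infty,\tag{A.11}$$
uniformly over blocks and over $n<N$.

**Step 3: an entropy count.** Condition on $Y_0=y$, and write $\mathbb E^y$ for the conditional expectation. Put $\xi_n=(Y_n-y)/\epsilon$, so that $|\xi_n|\le N$ for $n\le N$. Let $W$ be an auxiliary independent centered Gaussian vector with covariance $\sigma^2I$. For $s\in[0,1]$, set
$$\xi^s:=\xi_n-sG_n,\qquad O:=\xi^s+W,$$
and let $q_{n,s}$ be the density of $O$. The update rule gives
$$q_{n+1,0}=(1-p)q_{n,0}+pq_{n,1}.$$

Let $H(q)=-\int q\log q$. Using $\sigma^2\nabla\log q_{n,s}(O)=\mathbb E^y[\xi^s\mid O]-O$ and $\mathbb E^y[G_n\cdot W]=0$, we compute
$$\frac d{ds}H(q_{n,s})=\mathbb E^y[G_n\cdot\nabla\log q_{n,s}(O)]=-\frac1{2\sigma^2}\mathbb E^y\big[(G_n-G_n')\cdot(\xi^s-(\xi^s)')\big].$$
Primes denote a conditionally independent copy given $O$. Differentiation is justified because $\xi^s$ and $G_n$ are bounded.

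If $S_n,S_n'\ge\epsilon$, add the first inequality of (2.1) at $Y_n$ to the same inequality at $Y_n'$. Otherwise, use $|G_n-G_n'|\le2$. In both cases,
$$(G_n-G_n')\cdot(\xi^s-(\xi^s)')\le(G_n-G_n')\cdot(\xi_n-\xi_n')\le4N^2(u_n+u_n').$$
Thus
$$H(q_{n,1})\ge H(q_{n,0})-4N^2\sigma^{-2}\,\mathbb E^yu_n.$$

Pinsker's inequality, applied to each component of the mixture, gives
$$H(q_{n+1,0})\ge(1-p)H(q_{n,0})+pH(q_{n,1})+\frac{p(1-p)}2\|q_{n,0}-q_{n,1}\|_{L^1}^2.$$
We have $\xi_0=0$, and Gaussians maximize entropy for a given second moment. Summing over the block therefore yields
$$\frac{p(1-p)}2\sum_{n<N}\|q_{n,0}-q_{n,1}\|_{L^1}^2\le\frac d2\log\Big(1+\frac{N^2}{\sigma^2}\Big)+\frac{4N^2}{\sigma^2}\sum_{n<N}\mathbb E^yu_n.\tag{A.12}$$

**Step 4: flatness at dense particles.** Fix $\kappa$ and define
$$\Delta_n:=\int_0^1\big(1-G_n\cdot\nabla(\zeta_r*\varphi_n)(Y_n-s\epsilon G_n)\big)\,ds\ge0.$$
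The function $F(\xi):=\epsilon^{-1}(\varphi_n-\zeta_r*\varphi_n)(y+\epsilon\xi)$ is 2-Lipschitz and bounded by $2\kappa$. If $S_n\ge\epsilon$, then $F(\xi_n)-F(\xi_n-G_n)=\Delta_n$. In all cases, this difference is at least $\Delta_n-2u_n$. Hence
$$\mathbb E^y\Delta_n\le2\kappa\|q_{n,0}-q_{n,1}\|_{L^1}+4\sigma\sqrt d+2\,\mathbb E^yu_n.$$
Integrate over $y\in D$ and average over all steps. By (A.11), (A.12) and Cauchy–Schwarz,
$$\limsup_k\langle\mathbb E[\Delta_n;\,Y_n\in D_n]\rangle\le2\kappa\sqrt{\frac{d\log(1+N^2/\sigma^2)}{p(1-p)N}}+4\sigma\sqrt d.$$
Letting $N\to\infty$ and then $\sigma\to0$ shows that the left side is zero.

By the definition of $\Delta_n$, some point $x$ within $\epsilon$ of $Y_n$ satisfies
$$\int|\nabla\varphi_n(x+rh)-G_n|^2\zeta(h)\,dh\le2\Delta_n.$$
For each $\alpha>0$, there is $\alpha'>0$ such that every 2-Lipschitz $g$ with $\int|\nabla g|^2\zeta\le\alpha'$ satisfies $|g(0)-\int g\zeta|\le\alpha$. This follows from Arzelà–Ascoli, since $\zeta$ is positive on the open ball of radius 2. Applying it to $g(h)=\varphi_n(x+rh)/r-G_n\cdot h$ gives
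$$\beta_{n,r}(Y_n)\le\alpha+2/\kappa+2\cdot\mathbf 1_{\{2\Delta_n>\alpha'\}}.$$
Consequently,
$$\limsup_k\langle\mathbb E[\beta_{n,r}(Y_n);\,Y_n\in D_n]\rangle\le2/\kappa.$$
By the reverse Fatou lemma, the dense region contributes at most $2/K$ to the expression in the lemma. ∎

### A.6 Proof of Theorem 4.2

**Part (i).** We first show that
$$\int|v_t|^2\,d\mu_t^*\ge\mathcal I(\mu_t^*)\quad\text{for a.e. }t.\tag{A.13}$$

Suppose $p<1$. Sum Lemma A.4 over the steps between times $s$ and $t$, with $r=\kappa\epsilon_k$. Use $|\Lambda-J|\le3r$ at the two ends, and average over $\kappa\in[K,K^2]$ as in Lemma A.5. Let $k\to\infty$, then $K\to\infty$, and finally $\delta\to0$. Lemma A.5, lower semicontinuity and Fatou's lemma give
$$J(\mu_t^*)-J(\mu_s^*)\le-\int_s^t\mathcal I(\mu_u^*)\,du.$$
With (4.2), this proves (A.13).

Suppose instead that $\mu_t^*$ vanishes on Lipschitz hypersurfaces. If two rays of $\varphi_t^*$ of length at least $1/j$ leave $x$ in different directions, then
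$$\min_z\big\{\varphi_t^*(z)+\tfrac j2|x-z|^2\big\}$$
has two minimizers. This semiconcave function of $x$ is then not differentiable there. Its points of nondifferentiability are covered by countably many Lipschitz hypersurfaces (Zajíček, 1979).

Hence, on $\{X\ne Z\}$, the vector $G$ is a.s. determined by $X$. This gives $v_t(X)=-G=-\nabla\varphi_t^*(Z)$ on $\{X\notin A_t\}$. On $\{X\in A_t\}$, (3.2) and (A.1) also give $v_t(X)=-\nabla\varphi_t^*(Z)$. So $\int|v_t|^2d\mu_t^*=\|\nabla\varphi_t^*\|^2$, and (A.13) holds in this case too.

Now choose a measurable family $\psi_t$ of minimizers in (4.3) for $\mu_t^*$. Such a family exists because the minimizing pairs $(t,\psi)$ form a Borel set with nonempty compact sections. By (A.1), (A.5) and (4.2),
$$\mathbb E_t[v_t(X)\cdot\nabla\psi_t(Z)]=-\int|v_t|^2\,d\mu_t^*.$$
Therefore
$$\mathbb E_t|v_t(X)+\nabla\psi_t(Z)|^2=\mathcal I(\mu_t^*)-\int|v_t|^2\,d\mu_t^*\le0.$$
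So equality holds in (A.13), and $v_t(X)=-\nabla\psi_t(Z)$ a.s. On $\{X\ne Z\}$, this vector is $-G$, the unit direction of the ray. On $\{X=Z\}$, it is $-\nabla\varphi_t^*(X)$ by (3.2). In particular, $\nabla\varphi_t^*=\nabla\psi_t$ holds $\nu$-a.e., so $\varphi_t^*$ is a minimizer.

If $\mu\ne\nu$, an optimal plan moves positive mass. By (2.1), every potential has unit gradient at almost every target of that mass. Thus $\mathcal I(\mu)>0$. Let $\mathcal C$ be the compact set from Lemma A.1. By lower semicontinuity, for each $\alpha>0$ there is $c>0$ such that $\mathcal I\ge c$ on $\mathcal C\cap\{J\ge\alpha/4\}$. Hence
$$J(\mu_t^*)\le\max\{\alpha/4,\ J(\mu_0^*)-ct\}.\tag{A.14}$$
This proves that $J(\mu_t^*)\to0$.

**Parts (ii) and (iii).** Take $\mathcal C$ and $c$ as above, with $\mathcal C_0=\{\mu_0\}$ in part (iii). Put $\iota=\min(c/2,\alpha/4)$. We claim that, for all sufficiently small $\epsilon$, every stretch of a run with constant step $\epsilon$ that stays in $\mathcal C$ satisfies
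$$J(\mu_{n+j})\le\max\{\alpha/4,\ J(\mu_n)-cj\tau\}+\iota\qquad\text{whenever }0\le j\tau\le4.\tag{A.15}$$
Otherwise, take violating stretches with $\epsilon_k\to0$ and regard each as the beginning of a new run. Along a subsequence, their initial laws, their durations and the runs themselves converge. The limit stays in $\mathcal C$ for the limiting duration and contradicts (A.14).

Divide the steps into blocks of constant step size, each lasting between 1 and 4 units of time. By (A.15), once the step size is small, each block either lowers the loss by at least $c/2$ or ends with loss at most $\alpha/2$. After at most $1+2c^{-1}\max_{\mathcal C}J$ such blocks, the loss is therefore at most $\alpha/2$ at every later block boundary. By (A.15) again, it is at most $\alpha$ in between. This proves (ii). Since $\alpha$ is arbitrary, it also proves (iii). ∎
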